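\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ltwo}{\mathbf{L}^2}
\newcommand{\Nobs}{N_{\mathrm{obs}}}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Orth}{O}

\title{Orbit recovery for spherical functions without a band limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether invariants of degree at most three determine a function on finitely many spherical shells in $\R^n$ when no band limit is imposed. We show that for every $n\ge3$ one shell is enough for a dense $G_\delta$ set of square-integrable functions, and also of smooth functions. These functions are determined up to $\Orth(n)$, and up to $\SO(3)$ when $n=3$. The proof constructs, for each $L$, an arbitrarily small function with frequencies above $L$ whose addition makes \emph{every} function of band limit $L$ determined. For fixed $n$, the least possible band limit of such a marker has order $L^{\max(1,n-3)}$. In the opposite direction, we prove that for $n\ge5$ no finite number of shells is enough for a random function. Almost surely, a nondegenerate isotropic Gaussian field shares its invariants of degree at most three with uncountably many other $\Orth(n)$-orbits. For $n\ge5$, recovery from the bispectrum is therefore generic in the sense of Baire category and has Gaussian probability zero.
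\end{abstract}

\section{Introduction}

In an orbit recovery problem one tries to identify a signal, up to the action of a group, from the values of invariant polynomials. The main statistical example is multi-reference alignment (MRA), in which one observes noisy copies of the signal, each moved by an unknown random group element. At high noise, the number of observations needed is governed by the lowest degree in which the invariants identify the orbit~\cite{APS,BBKNPW}. Degree three, the bispectrum, is often enough for a generic signal. This is so for cyclic shifts~\cite{BBMZS,PWBRS} and for functions on any compact group~\cite{Kak,Smach}.

Bendory, Edidin, Katz and Kreymer~\cite{BEKK} studied the action of $\SO(n)$ on functions of band limit $L$ on $R$ concentric spheres in $\R^n$. Their main theorem gives generic recovery up to $\Orth(n)$, from invariants of degree at most three, with a number of shells of order $L^{n-3}$. For $n=3$ they show that three shells suffice for every $L$, and they ask whether a number of shells independent of $L$ suffices for $n>3$.

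The band-limited spaces are approximations to the space of all square-integrable functions on the shells, and for $n\ge4$ the bound of~\cite{BEKK} says nothing about that space. We study it directly, with $R$ fixed. Counting parameters does not settle the problem here. Every frequency component enters infinitely many cubic invariants, through its coupling to pairs of higher frequencies, and those higher frequencies are unknown as well. The question is whether these couplings can be used to identify the low frequencies.

We show that they can be used for a topologically generic function, even with one shell (Theorem~\ref{thm.baire}). This follows from a construction. We build a sum of zonal harmonics that is forced by its own invariants, and whose couplings to the low frequencies determine those frequencies by linear equations. Its band limit is optimal up to a constant depending on $n$ (Theorem~\ref{thm.marker}). For a Gaussian function in dimension $n\ge5$ the situation is reversed. A change in one high frequency can be compensated by changes in all higher frequencies, so that no invariant of degree at most three is affected (Theorem~\ref{thm.gauss}).

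Section~\ref{sec:results} states the results and Section~\ref{sec:harmonic} collects the facts on harmonic polynomials that we need. The three theorems are proved in Sections~\ref{sec:marker}, \ref{sec:baire} and~\ref{sec:gauss}.

\section{Problem formulation and results}\label{sec:results}

\subsection{Formulation of the problem}

Let $n\ge3$ and give $S^{n-1}$ its uniform probability measure. Let $H_\ell$ be the space of real homogeneous harmonic polynomials of degree $\ell$, and let $P_\ell$ be the orthogonal projection of $\Ltwo(S^{n-1})$ onto $H_\ell$. The dimension $m_\ell=\dim H_\ell$ is increasing in $\ell$ and has order $\ell^{n-2}$. A signal on $R$ shells is an element $f=(f[1],\dots,f[R])$ of
\[
V=\Ltwo(S^{n-1})^R .
\]
We write $f^\ell[r]=P_\ell f[r]$ and call $f^\ell\in H_\ell^R$ the $\ell$-th band of $f$. The signals whose bands above $L$ vanish form the subspace $V_L$.

An \emph{invariant} is an $\SO(n)$-invariant polynomial in finitely many bands. Two signals are \emph{partners} if they agree on all invariants of degree at most three. Among these invariants are
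\begin{equation}\label{eq.inv}
f^0[r],\qquad \langle f^\ell[r],f^\ell[s]\rangle,\qquad \int_{S^{n-1}} f^i[r]\,f^j[s]\,f^k[t].
\end{equation}
The quantities~\eqref{eq.inv} are also $\Orth(n)$-invariant. For $n\ge4$, two signals that agree on them are partners (Lemma~\ref{lem.inv}), so reflections cannot be detected. We therefore put $G=\SO(3)$ if $n=3$ and $G=\Orth(n)$ if $n\ge4$. A signal $f$ is \emph{determined} if all its partners in $V$ lie in the orbit $Gf$.

\subsection{Main results}

For $\psi\in\Ltwo(S^{n-1})$, let $f+\psi$ be the signal obtained by adding $\psi$ to the first shell of $f$. An \emph{$L$-marker} is a nonzero band-limited function $\psi$, with $\psi^\ell=0$ for $\ell\le L$, such that $f+\psi$ is determined for every $R\ge1$ and every $f\in V_L$. No genericity is required of $f$, and the partners of $f+\psi$ are not assumed to contain a copy of $\psi$. By homogeneity, every nonzero multiple of an $L$-marker is an $L$-marker.

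\begin{thm}\label{thm.marker}
Let $n\ge3$ and $\nu=\max(1,n-3)$. There are constants $c_n,C_n>0$ such that, for every $L\ge1$, there is an $L$-marker of band limit at most $C_nL^\nu$ and there is none of band limit less than $c_nL^\nu$.
\end{thm}

Thus order $L^\nu$ additional frequencies in a single shell remove the need both for many shells and for a generic signal. Since markers can be arbitrarily small, we obtain the following.

\begin{thm}\label{thm.baire}
For every $n\ge3$ and $R\ge1$, the determined signals form a dense $G_\delta$ subset of $V$. The smooth determined signals form a dense $G_\delta$ subset of $C^\infty(S^{n-1})^R$.
\end{thm}

By a \emph{nondegenerate isotropic Gaussian field} we mean a random signal of the form
\begin{equation}\label{eq.field}
f^\ell[r]=\sum_{s=1}^R (B_\ell)_{rs}\,\xi^\ell[s].
\end{equation}
Here the $\xi^\ell[s]$ are independent standard Gaussian vectors in $H_\ell$, and the $B_\ell$ are invertible $R\times R$ matrices with $\sum_\ell m_\ell\|B_\ell\|^2<\infty$. If the $B_\ell$ decay rapidly, then $f$ is almost surely smooth.

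\begin{thm}\label{thm.gauss}
Let $n\ge5$ and $R\ge1$, and let $f$ be a nondegenerate isotropic Gaussian field. Almost surely, for every sufficiently large $\ell$, the set
\[
\{h^\ell:\ h\text{ is a partner of }f\text{ and }h^i=f^i\text{ for all }i<\ell\}\subset H_\ell^R
\]
has Hausdorff dimension at least $Rm_\ell-C\ell^2$, where $C$ depends only on $R$. In particular, the partners of $f$ almost surely fill uncountably many $\Orth(n)$-orbits.
\end{thm}

Since $m_\ell$ has order at least $\ell^3$, the full list of invariants of degree at most three, together with all lower bands, removes a vanishing fraction of the degrees of freedom of band $\ell$. Partners have the same band norms, so a prior bound on a Sobolev norm does not help.

\begin{remark}
The space $V_L$ has dimension of order $RL^{n-1}$ and has $O(R^3L^3)$ invariants of the form~\eqref{eq.inv}. So for $n\ge5$, fixed $R$ and large $L$, almost no element of $V_L$ is determined. This count does not imply Theorem~\ref{thm.gauss}, because a partner of a truncation of $f$ need not extend to a partner of $f$. Indeed, by Theorem~\ref{thm.marker} every element of $V_L$ is the truncation of a determined signal.
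\end{remark}

\begin{remark}
Some restriction on $n$ is needed in Theorem~\ref{thm.gauss}. For $n=3$ and $R\ge3$, applying \cite[Theorem~2.2]{BEKK} to every truncation and using the compactness of $\SO(3)$ shows that the field is almost surely determined. We do not treat Gaussian fields when $n=4$, or when $n=3$ and $R\le2$. Theorems~\ref{thm.marker} and~\ref{thm.baire} concern uniqueness, and we prove no bound on the conditioning of the recovery.
\end{remark}

\subsection{Applications to multi-reference alignment}

Consider $\Nobs$ independent observations
\begin{equation}\label{eq.mra}
y_i=g_i\cdot f+\sigma\varepsilon_i,
\end{equation}
where $g_i$ is uniform on $\SO(n)$ and $\varepsilon_i$ is an independent Gaussian white noise on $V$. We let $\sigma\to\infty$, with $\Nobs$ depending on $\sigma$.

\begin{corollary}\label{cor.mra}
\begin{enumerate}
\item[(a)] Let $n\ge3$ and $R\ge1$, and suppose that $\Nobs/\sigma^6\to\infty$. There is an estimator whose distance to $Gf$ tends to zero in probability for every $f$ in a dense $G_\delta$ subset of $V$.
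\item[(b)] Let $n\ge5$ and $R\ge1$, and suppose that $\Nobs/\sigma^8\to0$. For almost every realization $f$ of the field~\eqref{eq.field}, there is a signal $h\notin\Orth(n)f$ such that the total variation distance between the laws of the data under $f$ and under $h$ tends to zero.
\end{enumerate}
\end{corollary}

The proof is in Section~\ref{sec:baire}.

\subsection{Related work}

The closest work is~\cite{BEKK}, which improved the bound $R\ge L+2$ of~\cite{ES} for $n=3$. It uses frequency marching, in which the bands are found one after another from linear equations, as proposed in~\cite{BBKNPW} and analyzed in~\cite{LM}. A related result for tomographic projections was recently obtained in~\cite{cryo}. For one shell, $n=3$ and $L\ge10$, generic recovery up to a finite list was proved in~\cite{Fan}. Fibers of positive dimension for band-limited descriptors on $S^2$ are studied through rank computations in~\cite{SB}. All of these results concern band-limited signals. Our proof of Theorem~\ref{thm.gauss} also marches through the frequencies, but it does so to construct a second solution.

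Without a band limit, the bispectrum determines a function on a compact group whose Fourier coefficients are all invertible~\cite{Kak,Smach}. A function on a sphere has Fourier coefficients of rank at most one, so this does not apply. Kakarala~\cite[Section~4.1]{Kak} also gives a completeness theorem for homogeneous spaces. There the functions are invariant under a subgroup acting on the left, and the triple correlation averages over left translations, whereas rotations of the homogeneous space act on the right. His data therefore differ from the rotation invariants~\eqref{eq.inv}, and there is no conflict with Theorem~\ref{thm.gauss}.

The idea of adding a reference to make an inverse problem linear comes from holography; see~\cite{holo}. There the reference is known in advance, whereas a marker has to be identified from the invariants. The random matrix estimate in Section~\ref{sec:gauss} uses the iterated noncommutative Khintchine inequality of Haagerup and Pisier~\cite{HP}, in the form given in~\cite{BLNvH}.

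\section{Invariant theory of harmonic polynomials}\label{sec:harmonic}

We extend the dot product and the $\Ltwo$ inner product complex-bilinearly. A vector $z\in\C^n$ is \emph{null} if $z\cdot z=0$. For $n\ge3$ the cone $\mathcal C$ of null vectors is irreducible. It is also normal, being a hypersurface whose singular locus has codimension at least two.

Every homogeneous polynomial agrees on $\mathcal C$ with a unique harmonic polynomial of the same degree~\cite[Chapter~5]{ABR}. For $y\in\C^n$, the \emph{zonal harmonic} $Z_\ell^y$ with \emph{axis} $y$ is the harmonic polynomial that agrees with $(y\cdot x)^\ell$ on $\mathcal C$. It depends polynomially on $y$, and it equals $(y\cdot x)^\ell$ when $y$ is null. There is a constant $b_\ell>0$ such that
\begin{equation}\label{eq.reproduce}
\langle F,Z_\ell^y\rangle=b_\ell F(y)\qquad(F\in H_\ell\otimes\C).
\end{equation}
For real unit vectors $y,u$ we have $Z_\ell^y(u)=p_\ell(y\cdot u)$, where $p_\ell$ is a nonzero multiple of the Gegenbauer polynomial of degree $\ell$ and parameter $(n-2)/2$.

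A triple $(i,j,k)$ is \emph{admissible} if its sum is even and each entry is at most the sum of the other two.

\begin{lem}\label{lem.null}
Let $(j,k,\ell)$ be admissible and put $a=(\ell+j-k)/2$. Let $z,w$ be null with $z\cdot w\ne0$. Then the functional $F\mapsto\int F\,Z_j^zZ_k^w$ on $H_\ell\otimes\C$ is a nonzero multiple of the functional
\[
F\longmapsto\text{the coefficient of }\alpha^a\beta^{\ell-a}\text{ in }F(\alpha z+\beta w).
\]
For $z=e_1+\sqrt{-1}\,e_2$ and $w=\bar z$, the $\ell+1$ coefficient functionals are linearly independent.
\end{lem}

\begin{proof}
Let $X$ be a standard Gaussian vector in $\R^n$. By the mean value property,
\[
\E[F(X)e^{v\cdot X}]=e^{v\cdot v/2}\,\E F(X+v)=e^{v\cdot v/2}F(v).
\]
This holds for real $v$, and hence for complex $v$. Put $v=\alpha z+\beta w$, so that $v\cdot v/2=\alpha\beta\,(z\cdot w)$, and compare coefficients of $\alpha^j\beta^k$. With $s=(j+k-\ell)/2$, we find that $\E[F(X)(z\cdot X)^j(w\cdot X)^k]$ is $j!\,k!\,(z\cdot w)^s/s!$ times the stated coefficient. On homogeneous polynomials of a fixed degree, the Gaussian mean is a positive multiple of the spherical mean. This proves the first claim. The second holds because every form in $x_1,x_2$ is the restriction of a harmonic form in $x_1,x_2,x_3$.
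\end{proof}

\begin{lem}\label{lem.inv}
\begin{enumerate}
\item[(a)] The trilinear form $\int uvw$ on $H_i\times H_j\times H_k$ is nonzero exactly when $(i,j,k)$ is admissible. If $n\ge4$, every $\SO(n)$-invariant trilinear form is a multiple of it.
\item[(b)] If $(i,j,k)$ is admissible and $y\in\R^n\setminus\{0\}$, then $P_k(Z_i^yZ_j^y)=cZ_k^y$, where $c>0$ depends on $y$ only through $|y|$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $T$ be a trilinear form that is $\Orth(n)$-invariant, or $\SO(n)$-invariant with $n\ge4$. By the first fundamental theorem of invariant theory~\cite{Weyl}, $T(Z_i^x,Z_j^y,Z_k^z)$ is a polynomial in the dot products of $x,y,z$. On null vectors only $x\cdot y$, $x\cdot z$ and $y\cdot z$ remain. There is one monomial in these of multidegree $(i,j,k)$ if the triple is admissible, and none otherwise. By~\eqref{eq.reproduce}, zonal harmonics with null axes span $H_\ell\otimes\C$. So the space of such forms $T$ has dimension at most one in the first case and zero in the second. In the admissible case the integral is nonzero by Lemma~\ref{lem.null}.

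(b) The projection is fixed by the stabilizer of $y$, so it is a multiple of $Z_k^y$. Take $|y|=1$. By~\eqref{eq.reproduce}, the squared Hilbert--Schmidt norm of the form in (a) is a positive multiple of $\iint Z_i^u(x)Z_j^u(x)Z_k^u(x)\,dx\,du=\int Z_i^yZ_j^yZ_k^y$. Hence $c>0$.
\end{proof}

By part (a) and Schur's lemma, for $n\ge4$ the constants and the quantities~\eqref{eq.inv} span the invariants of degree at most three.

\section{Proof of Theorem~\ref{thm.marker}}\label{sec:marker}

The construction rests on three propositions, which we prove after deducing the theorem. In this section, ``generic'' means outside the zero set of a nonzero polynomial. The first proposition says that the invariants recognize a long run of zonal harmonics with a common axis, whatever the other bands are.

\begin{proposition}\label{prop.run}
Let $K\ge2$ be even and let $w\in\R^n\setminus\{0\}$. Suppose that $f,h\in\Ltwo(S^{n-1})$ agree on the invariants~\eqref{eq.inv}, and that $f^\ell=Z_\ell^w$ for $K\le\ell\le3K+1$. Then there is $w'\in\R^n$ with $|w'|=|w|$ such that $h^\ell=Z_\ell^{w'}$ for $K\le\ell\le3K+1$.
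\end{proposition}

The second produces new axes from old ones.

\begin{proposition}\label{prop.plane}
Let $k\le j$ and let $(w,y)\in\R^n\times\R^n$ be generic. For every $u$ in the plane spanned by $w$ and $y$, the harmonic $Z_k^u$ is a linear combination of the vectors $P_k(Z_i^wZ_j^y)$ with $i=j-k,\,j-k+2,\dots,j+k$.
\end{proposition}

The third shows that order $L^\nu$ zonal bands give enough linear equations for the low frequencies.

\begin{proposition}\label{prop.span}
There is an integer $A_n\ge4$ with the following property. Let $N=A_nL^\nu$ and let $u_{N+1},\dots,u_{2N}\in\R^n$ be generic. Then for each $1\le\ell\le L$, the vectors $P_\ell(Z_j^{u_j}Z_k^{u_k})$ with $N<j,k\le2N$ span $H_\ell$.
\end{proposition}

\subsection{Construction of the marker}

Let $N=A_nL^\nu$ and $N_s=8^{s-1}N$. Choose generic vectors $w_1,\dots,w_n\in\R^n$ and generic real numbers $c_{t,s}$, for $1\le t\le N$ and $1\le s\le n$. Put
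\[
y_{t,s}=c_{t,s}w_s+\dots+c_{t,n}w_n .
\]
For each $\ell$ in the following table, let $\psi^\ell$ be the zonal harmonic with the listed axis. Let all other bands of $\psi$ be zero.
\begin{center}
\begin{tabular}{cll}
\toprule
row & bands & axis\\
\midrule
1 & $N_{n+s}\le\ell\le3N_{n+s}+1$, for $1\le s\le n$ & $w_s$\\
2 & even $\ell$ with $N_{s+1}<\ell<5N_{s+1}$, for $1\le s<n$ & $w_s$\\
3 & $\ell=2N_s+2t-1$, for $1\le s\le n$ and $1\le t\le N$ & $y_{t,s}$\\
4 & $\ell=2N+2t$, for $1\le t\le N$ & $y_{t,1}$\\
5 & $\ell=N+t$, for $1\le t\le N$ & $y_{t,1}$\\
\bottomrule
\end{tabular}
\end{center}
The listed bands are distinct and lie in $(L,8^{2n}N]$. Each pair $(w_s,y_{t,s+1})$ is a surjective polynomial function of the parameters, and so is the tuple $(y_{t,1})_t$. We may therefore apply Proposition~\ref{prop.plane} to these pairs and Proposition~\ref{prop.span} to this tuple.

Let $f\in V_L$ and let $h$ be a partner of $f+\psi$. We show that $h\in G(f+\psi)$.

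\textbf{Aligning the axes.} Proposition~\ref{prop.run}, applied to the first shell, gives vectors $w_s'$ with $|w_s'|=|w_s|$ that are the axes of $h[1]$ in row~1. Let $s<s'$, put $K=N_{n+s'}$, and let $\ell$ belong to the $s$-th run of row~1. One of the triples $(3K,3K,\ell)$ and $(3K,3K+1,\ell)$ is admissible. By Lemma~\ref{lem.inv}(b) and~\eqref{eq.reproduce}, equality of the corresponding invariant gives $p_\ell(x)=p_\ell(x')$. Here $x$ is the cosine of the angle between $w_s$ and $w_{s'}$, and $x'$ is the cosine of the angle between $w'_s$ and $w'_{s'}$.

This holds for at least four consecutive values of $\ell$. The three-term recurrence then gives $(x-x')p_\ell(x)=0$ for two consecutive values of $\ell$. Consecutive orthogonal polynomials have no common zero, so $x=x'$. Thus the families $(w_s)$ and $(w_s')$ have the same Gram matrix. After applying an element of $\Orth(n)$ to $h$, which does not change~\eqref{eq.inv}, we may assume that $w_s'=w_s$ for all $s$.

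\textbf{Identifying the rest of the marker.} Call a band $k>L$ \emph{matched} if $h^k[1]=\psi^k$. We use the following rule:
\begin{quote}
If $\psi^k$ is a linear combination of vectors $P_k(\psi^i\psi^j)$ with $i$ and $j$ matched, then $k$ is matched.
\end{quote}
Indeed, the cubic invariants give $\langle h^k[1],\psi^k\rangle=\|\psi^k\|^2$, and the quadratic ones give $\|h^k[1]\|=\|\psi^k\|$. Together these force $h^k[1]=\psi^k$.

Row~1 is matched. Using the triples above and Lemma~\ref{lem.inv}(b), the rule matches every lower band whose axis is parallel to some $w_s$. This covers row~2, and row~3 for $s=n$.

Suppose that row~3 is matched for the value $s+1$. Put $k=2N_s+2t-1$ and $j=2N_{s+1}+2t-1$. The integers $j-k,j-k+2,\dots,j+k$ are even. They lie in $(N_{s+1},5N_{s+1})$, because $k<N_{s+1}/2$ and $2N_{s+1}<j<4N_{s+1}$. So these bands are matched and have axis $w_s$. Since $y_{t,s}=c_{t,s}w_s+y_{t,s+1}$, Proposition~\ref{prop.plane} and the rule show that $k$ is matched. By descending induction, all of row~3 is matched.

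Finally put $j=2N+2t-1$. The admissible triple $(j,j,j+1)$ matches row~4. One of the triples $(j,j,N+t)$ and $(j,j+1,N+t)$ is admissible, and it matches row~5.

\textbf{Identifying the signal.} For $1\le\ell\le L$ and every shell $r$, the cubic invariants show that $h^\ell[r]-f^\ell[r]$ is orthogonal to $P_\ell(\psi^j\psi^k)$ for all $N<j,k\le2N$. By Proposition~\ref{prop.span} it is zero. The invariants of degree one give $h^0=f^0$. All remaining components of $f+\psi$ vanish, and the quadratic invariants show that those of $h$ vanish too. Hence the original $h$ lies in $\Orth(n)(f+\psi)$.

If $n=3$, choose distinct $i,j,k\in(N,2N]$ with odd sum. They satisfy the triangle inequalities, so the Clebsch--Gordan rule gives a nonzero $\SO(3)$-invariant trilinear form on $H_i\times H_j\times H_k$. It changes sign under $-I$, and hence under every element of determinant $-1$. Zonal harmonics span each $H_\ell$, so for generic parameters the form is nonzero at $(\psi^i,\psi^j,\psi^k)$. Therefore $h\in\SO(3)(f+\psi)$. This proves the upper bound.

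\subsection{The lower bound}

Let $\psi$ be an $L$-marker of band limit $M$. By definition $M>L$, which suffices if $n\le4$ or if $L$ is bounded. Let $n\ge5$ and $R=1$, and let $f$ range over $H_L$. The invariants~\eqref{eq.inv} of $f+\psi$ that depend on $f$ are $\|f\|^2$ and those of the triples $(L,j,k)$ with $L\le j\le k\le M$ and $k-j\le L$. There are at most $1+M(L+1)$ of them. By the constant rank theorem, some common level set contains a manifold of dimension at least $m_L-1-M(L+1)$. Since $\psi$ is a marker, this level set lies in one $\Orth(n)$-orbit of $H_L$. Hence
\[
M\ge\frac{m_L-1-\binom n2}{L+1},
\]
and the right side has order $L^{n-3}$. \qed

\subsection{Proof of Proposition~\ref{prop.run}}

Put $i=K$ and $j=2K+1$. Let $\mu:H_i\otimes H_j\to\Ltwo(S^{n-1})$ be multiplication, and let $W=(\ker\mu)^\perp$. By~\eqref{eq.reproduce}, $W$ is spanned by the tensors $Z_i^y\otimes Z_j^y$ with $y\in S^{n-1}$.

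By Lemma~\ref{lem.inv}(a), $\mu$ is the sum of the nonzero maps $\mu_k=P_k\mu$ for $k=K+1,K+3,\dots,3K+1$. By Schur's lemma, $\mu_k\mu_k^*=\lambda_kI$ with $\lambda_k>0$, and the ranges of the $\mu_k^*$ are mutually orthogonal. These ranges span $W$. So for every tensor $T$,
\begin{equation}\label{eq.bessel}
\sum_k\lambda_k^{-1}\|\mu_kT\|^2\le\|T\|^2,\quad\text{with equality if and only if }T\in W .
\end{equation}
Equality holds for $T=f^i\otimes f^j$. Moreover, $\mu_kT$ is parallel to $f^k$ by Lemma~\ref{lem.inv}(b). For $T'=h^i\otimes h^j$ we therefore have $\|T'\|=\|T\|$ and
\[
\|\mu_kT'\|\ge\frac{|\langle\mu_kT',h^k\rangle|}{\|h^k\|}=\frac{|\langle\mu_kT,f^k\rangle|}{\|f^k\|}=\|\mu_kT\| .
\]
By~\eqref{eq.bessel}, $T'\in W$.

Consider the linear map that sends $u\otimes v\in H_i\otimes H_j$ to the one-form $j\,v\,du-i\,u\,dv$ on $\mathcal C\setminus\{0\}$. It kills $Z_i^y\otimes Z_j^y$, whose factors restrict to $(y\cdot x)^i$ and $(y\cdot x)^j$. So it kills $T'$. Write $u=h^i$ and $v=h^j$. Neither vanishes identically on $\mathcal C$, and we have shown that $u^j/v^i$ has zero differential there. Thus $u^j=cv^i$ on $\mathcal C$ for some $c\neq0$.

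Since $j=2i+1$, the rational function $\lambda=v/u^2$ satisfies $c\lambda^i=u$. As $\mathcal C$ is normal, $\lambda$ is regular. It is homogeneous of degree one, so $\lambda=y\cdot x$ for a unique $y$. The vector $y$ is real because $u$ and $v$ are real. Hence $u$ is a multiple of $Z_i^y$, and $v=\lambda u^2$ is a multiple of $Z_j^y$.

Rescale $y$ to a vector $w'$ of length $|w|$. The quadratic invariants give $h^i=\pm Z_i^{w'}$ and $h^j=\pm Z_j^{w'}$. Since $j$ is odd, we can choose the sign of $w'$ so that $h^j=Z_j^{w'}$. Since $i$ is even, Lemma~\ref{lem.inv}(b) gives $\int(h^i)^3=\int(f^i)^3>0$, so $h^i=Z_i^{w'}$.

For $K\le\ell\le3K+1$, one of the triples $(j,j,\ell)$ and $(i,j,\ell)$ is admissible. Its invariant gives $\langle h^\ell,Z_\ell^{w'}\rangle=\|Z_\ell^{w'}\|^2$. As $\|h^\ell\|=\|Z_\ell^{w'}\|$, we conclude that $h^\ell=Z_\ell^{w'}$. \qed

\subsection{Proof of Proposition~\ref{prop.plane}}

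Let $E\subset H_k$ be the subspace fixed by the group $\Orth(n-2)$ that fixes $w$ and $y$. It contains $Z_k^u$ and the $k+1$ listed vectors. An element of $E$ is a polynomial in $w\cdot x$, $y\cdot x$ and $x\cdot x$, and it is determined by its restriction to $\mathcal C$. So $\dim E\le k+1$, and it suffices to show that the listed vectors are linearly independent. They depend polynomially on $(w,y)$, so it suffices to check this at one complex point. Lemma~\ref{lem.null} provides such a point. \qed

\subsection{Proof of Proposition~\ref{prop.span}}

\begin{lem}\label{lem.planes}
Let $w\ne0$ be null and let $p\ge0$. There is a set of $O_n((p+1)^\nu)$ null vectors $z$ with $z\cdot w\ne0$ such that no nonzero element of $H_p\otimes\C$ vanishes on all the planes $\C z+\C w$.
\end{lem}

\begin{proof}
The complex orthogonal group is transitive on nonzero null vectors, so we may take $w=e_1+\sqrt{-1}\,e_2$. If $v\cdot w\ne0$, the plane $\C v+\C w$ contains the null vector $z=v-\frac{v\cdot v}{2\,v\cdot w}w$, and $z\cdot w\neq0$. We may therefore use any planes through $w$ that are not contained in $w^\perp$. For $n=3$, any $p+1$ such planes will do.

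For $n\ge4$, take two real unit vectors in the $(e_3,e_4)$-plane whose angle is an irrational multiple of $\pi$. Let $U_1,U_2\subset\C^n$ be their orthogonal hyperplanes. Each contains $w$ and differs from $w^\perp$. Write $U_r=\C w\oplus U_r'$, and choose $\binom{p+n-3}{n-3}$ generic vectors $v$ in the $(n-2)$-dimensional space $U'_r$. No nonzero form of degree at most $p$ on $U_r'$ vanishes at all of them. Expanding $F(v+\beta w)$ in powers of $\beta$, we see that a form $F$ of degree $p$ that vanishes on the planes $\C v+\C w$ vanishes on $U_r$.

If $F$ is harmonic, the Schwarz reflection principle makes it odd under the reflections in $U_1$ and $U_2$. It is then invariant under an irrational rotation of the $(e_3,e_4)$-plane, and hence under all rotations of that plane. Since it vanishes on $U_1$, it is zero.
\end{proof}

Fix $1\le\ell\le L$. Spanning $H_\ell$ is a Zariski open condition on the axes, so it suffices to find one choice of complex axes for which it holds. This choice may depend on $\ell$. Put $p=\lfloor\ell/3\rfloor$ and $q=\lceil\ell/3\rceil$, so that $2p+q\le\ell$.

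Take an interval of $2\ell$ consecutive integers in $(N,2N]$. Give its last $2\ell-q$ members a common null axis $w$. Give its first $q$ members any null axes $z$ with $z\cdot w\ne0$. If $j$ is one of the first $q$ members and $0\le a\le p$, then $k=j+\ell-2a$ is one of the last $2\ell-q$ members.

Suppose that $F\in H_\ell\otimes\C$ is orthogonal to all the products $Z_j^zZ_k^w$ that arise. By Lemma~\ref{lem.null}, the coefficient of $\alpha^a\beta^{\ell-a}$ in $F(\alpha z+\beta w)$ vanishes for $a\le p$. Equivalently, the directional derivative $\partial_w^{\ell-p}F$, which is harmonic of degree $p$, vanishes on $\C z+\C w$. One interval handles $q\ge\ell/3$ vectors $z$. By Lemma~\ref{lem.planes}, disjoint intervals of total length $O_n(\ell^\nu)$ therefore force $\partial_w^{\ell-p}F=0$. This means that $F$ vanishes to order at least $p+1>\ell/3$ at $w$.

We do this, with disjoint intervals, for each of the $6^{n-2}$ null vectors
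\[
w=\phi(t)=\bigl(1-t\cdot t,\ \sqrt{-1}\,(1+t\cdot t),\ 2t\bigr),\qquad t\in\{1,\dots,6\}^{n-2}.
\]
All the intervals fit into $(N,2N]$ if $A_n$ is large enough. The multiplicity version of the Schwartz--Zippel lemma~\cite{DKSS} states that the orders of vanishing of a nonzero polynomial of degree at most $d$, summed over a grid $S^r$, total at most $d|S|^{r-1}$. The polynomial $F\circ\phi$ has degree at most $2\ell$, and its orders of vanishing on our grid total more than $6^{n-2}\ell/3=2\ell\cdot6^{n-3}$. So $F\circ\phi=0$. The multiples of the vectors $\phi(t)$, $t\in\C^{n-2}$, are dense in $\mathcal C$, so $F=0$. \qed

\section{Proofs of Theorem~\ref{thm.baire} and Corollary~\ref{cor.mra}}\label{sec:baire}

\begin{lem}\label{lem.compact}
Let $h_t$ be a sequence in $V$ with $\|h_t\|\to\|f\|$. Suppose that every invariant of degree at most three of $h_t$ converges to that of $f$. Then a subsequence converges in $V$ to a partner of $f$.
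\end{lem}

\begin{proof}
Pass to a subsequence with weak limit $h$. Each band converges, so $h$ is a partner of $f$. Summing the quadratic invariants gives $\|h\|=\|f\|=\lim\|h_t\|$, so the convergence is strong.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.baire}]
Let $F_k$ be the set of $f\in V$ having a partner at distance at least $1/k$ from $Gf$. It is closed by Lemma~\ref{lem.compact}. Orbits are compact, so the determined signals form the complement of $\bigcup_kF_k$. This is a $G_\delta$ set in $V$, and its intersection with $C^\infty(S^{n-1})^R$ is a $G_\delta$ set there. Band-limited signals are dense in both spaces. If $f\in V_L$ and $\psi$ is an $L$-marker, then $f+\epsilon\psi$ is determined for all $\epsilon\ne0$, and it tends to $f$ in both spaces as $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.mra}]
Both parts follow the standard arguments of~\cite{BBKNPW,BNR}.

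(a) Fix nested finite lists $I_L$ that span the invariants of degree at most three of $V_L$ and include the squared norms $\|f^\ell[r]\|^2$. For $\sigma\ge1$, each entry of $I_L(f)$ has an unbiased Hermite polynomial estimator with variance at most $C_L(\sigma+\|f\|)^6/\Nobs$. Let $L\to\infty$ so slowly that the resulting estimate $\widehat I_L$ satisfies $\|\widehat I_L-I_L(f)\|_1\to0$ in probability for every $f$. Let $\widehat f\in V_L$ minimize $\|I_L(\widehat f)-\widehat I_L\|_1$. Then $\|I_L(\widehat f)-I_L(f)\|_1\to0$ in probability, and in particular $\|\widehat f\|\to\|f\|$. If $f$ is determined, Lemma~\ref{lem.compact} shows that the distance from $\widehat f$ to $Gf$ tends to zero in probability.

(b) By Theorem~\ref{thm.gauss}, $f$ has a partner $h\notin\Orth(n)f$. Subtracting their common constant band, we may assume that $f^0=h^0=0$. Let $\rho_f,\rho_h$ be the densities of one observation with respect to pure noise, and let $M_d(f)=\E_g(g\cdot f)^{\otimes d}$. Under pure noise, $\E\rho_f\rho_h=\E_{g,g'}\exp(\langle gf,g'h\rangle/\sigma^2)$. Hence
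\[
\E(\rho_f-\rho_h)^2=\sum_{d\ge1}\frac{\|M_d(f)-M_d(h)\|^2}{d!\,\sigma^{2d}}=O(\sigma^{-8}),
\]
because the terms with $d\le3$ vanish. Jensen's inequality gives $\rho_f\ge\exp(-\|f\|^2/2\sigma^2)$. So the $\chi^2$-divergence for one observation is $O(\sigma^{-8})$, and for $\Nobs=o(\sigma^8)$ observations it tends to zero.
\end{proof}

\section{Proof of Theorem~\ref{thm.gauss}}\label{sec:gauss}

In this section $n\ge5$, and $c,C$ denote positive constants depending only on $n$ and $R$. The assumption on $n$ is used through the bounds $m_\ell\ge c\ell^3$ and $m_\ell/m_i\ge c(\ell/i)^3$ for $1\le i\le\ell$.

The invariants~\eqref{eq.inv} make sense for any sequence of bands. If two sequences agree on them, they still agree after each band is multiplied by the matrix $B_\ell$. The resulting sequences have equal band norms, so one is square-integrable if the other is. We may therefore take the $f^\ell[r]$ to be independent standard Gaussian vectors.

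An \emph{index} is a pair $a=(i,r)$ with $1\le r\le\min(R,m_i)$. We write $|a|=i$ and $f_a=f^i[r]$, and we order indices lexicographically. Almost surely, the $f_a$ with $|a|=i$ form a basis of the span of $f^i[1],\dots,f^i[R]$. We will only change bands $i\geq1$ with $m_i\ge R$. By multilinearity, it is then enough to preserve $\int f_af_bf_c$ for all indices $a,b,c$. The quadratic invariants are included, through the nonzero constant $f_{(0,1)}$.

For an admissible triple $(i,j,\ell)$, let $\tau(u,v,x)$ be the positive multiple of $\int uvx$ on $H_i\times H_j\times H_\ell$ that has Hilbert--Schmidt norm one. For other triples put $\tau=0$. Then $\tau$ is symmetric in its arguments. Define $\tau_\ell(u,v)\in H_\ell$ by $\langle\tau_\ell(u,v),x\rangle=\tau(u,v,x)$.

Let $(i,j,\ell)$ and $(i',j,\ell)$ be admissible, and let $(e_s)$ be an orthonormal basis of $H_j$. Schur's lemma and the normalization give
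\begin{equation}\label{eq.schur}
\sum_s\langle\tau_\ell(u,e_s),\tau_\ell(u',e_s)\rangle=\frac{\langle u,u'\rangle}{m_i}\qquad(u\in H_i,\ u'\in H_{i'}).
\end{equation}
In the same way, the map $\tau_\ell:H_i\otimes H_j\to H_\ell$ satisfies
\begin{equation}\label{eq.coiso}
\tau_\ell\tau_\ell^*=I/m_\ell,\qquad\text{and so}\qquad\|\tau_\ell(u,v)\|\le m_\ell^{-1/2}\|u\|\|v\| .
\end{equation}

For $\ell\ge1$, let $\mathcal A_\ell$ be the set of pairs $\alpha=(a,b)$ with $a\le b$, $|b|\le\ell$ and $(|a|,|b|,\ell)$ admissible. It has at most $C\ell^2$ elements. An index in band $i$ occurs in at most $R(i+1)$ of them, because the other band lies in $[\ell-i,\ell]$. Put $v_\alpha=\tau_\ell(f_a,f_b)$, and let $\Gamma_\ell$ be the Gram matrix of $(v_\alpha)_{\alpha\in\mathcal A_\ell}$. These vectors give the coefficients of the equations for band $\ell$, linearized at $f$.

\begin{proposition}\label{prop.gram}
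Almost surely, $\liminf_{\ell\to\infty}\lambda_{\min}(\Gamma_\ell)>0$.
\end{proposition}

\begin{proposition}\label{prop.op}
There is a constant $C_0$ such that, almost surely, for all large $\ell$,
\begin{equation}\label{eq.op}
\|\tau_\ell(u,f_b)\|\le C_0\,i^{1/16}m_i^{-1/2}\|u\|\qquad\text{for all }1\le i\le\ell,\ u\in H_i,\ |b|\le\ell .
\end{equation}
\end{proposition}

We first deduce the theorem from these two propositions.

\subsection{Construction of the partners}

Fix $\kappa>0$, and let $\ell_0$ be large in terms of $n$, $R$ and $\kappa$. Let $\theta$ be uniform in the unit ball of $H_{\ell_0}^R$ and independent of $f$. We construct a partner $f+\delta$ one band at a time, with
\begin{equation}\label{eq.size}
\delta_a=0\ \text{ for }|a|<\ell_0,\qquad\|\delta_a\|\le|a|^{1/8}\ \text{ for all }a .
\end{equation}
The band $\delta^\ell$ will be a measurable function of $\theta,f^0,\dots,f^\ell$. The construction may stop at a finite stage, and we will show that this is unlikely.

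\textbf{The equations for band $\ell$.} Let $\ell\ge\ell_0$, and suppose that $\delta_a$ has been chosen for $|a|<\ell$. Put $\tilde f_a=f_a+\delta_a$ for $|a|<\ell$ and $\tilde f_a=f_a$ for $|a|=\ell$. The unknown is $x=(x_c)_{|c|=\ell}\in H_\ell^R$, and we set $x_a=0$ for $|a|<\ell$. We must solve
\[
\tau(\tilde f_a+x_a,\tilde f_b+x_b,\tilde f_c+x_c)-\tau(f_a,f_b,f_c)=0
\]
for all $a\le b\le c$ with $|c|=\ell$ and $(|a|,|b|,\ell)$ admissible. There are at most $R^3(\ell+1)^2$ equations. Write them as
\begin{equation}\label{eq.system}
e+Jx+Q(x)=0,
\end{equation}
where $e$ is constant, $J$ is linear, and $Q$ contains the terms of degree two and three in $x$.

We stop the construction unless
\begin{equation}\label{eq.good}
\lambda_{\min}(\Gamma_\ell)\ge\kappa^2,\qquad\text{\eqref{eq.op} holds},\qquad\text{and}\qquad\|e\|\le\ell^{1/16}.
\end{equation}
Assume for now that these three conditions hold.

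\textbf{The linear part.} For $\alpha=(a,b)\in\mathcal A_\ell$, put $\tilde v_\alpha=\tau_\ell(\tilde f_a,\tilde f_b)$. Then
\[
\tilde v_\alpha-v_\alpha=\tau_\ell(\delta_a,f_b)+\tau_\ell(f_a,\delta_b)+\tau_\ell(\delta_a,\delta_b),
\]
where $\delta$ is read as zero in band $\ell$. Apply~\eqref{eq.op} to the first two terms and~\eqref{eq.coiso} to the third. With~\eqref{eq.size}, this gives
\begin{equation}\label{eq.HS}
\sum_{\alpha\in\mathcal A_\ell}\|\tilde v_\alpha-v_\alpha\|^2
\le C\sum_{i\ge\ell_0}\frac{i\cdot i^{1/8}\cdot i^{1/4}}{m_i}+\frac C{m_\ell}\Bigl(\sum_{i<\ell}i^{1/4}\Bigr)^2
\le C\ell_0^{-1/2}.
\end{equation}
So the matrix with columns $\tilde v_\alpha$ has smallest singular value at least $\kappa/2$.

Let $y=(y_{abc})$ be a vector indexed by the equations, regarded as symmetric in $a,b,c$. Let $d_{abc}\in\{1,2,3\}$ be the number of the three positions that lie in band $\ell$. For each $c$ with $|c|=\ell$, let $x_c$ be the solution of least norm of
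\[
\langle\tilde v_{(a,b)},x_c\rangle=y_{abc}/d_{abc}\qquad\text{for all }(a,b)\in\mathcal A_\ell .
\]
The entry $(Jx)_{abc}$ is a sum of $d_{abc}$ such inner products, so $Jx=y$. Also $\|x\|\le2\|y\|/\kappa$. Thus $J$ is onto, and its pseudoinverse satisfies $\|J^+\|\le2/\kappa$.

\textbf{Solving the system.} Only the equations with $d_{abc}\ge2$ contribute to $Q$, and there are at most $C\ell$ of them. Each contributes at most four terms, of the form $\tau(\tilde f_a,x_b,x_c)$ or $\tau(x_a,x_b,x_c)$. By~\eqref{eq.coiso}, \eqref{eq.size} and~\eqref{eq.op} with $i=\ell$, the bilinear form $\tau(\tilde f_a,\cdot,\cdot)$ on $H_\ell$ has norm at most $C\ell^{1/8}m_\ell^{-1/2}$. So on the ball $\|x\|\le\ell^{1/8}$, the map $Q$ has Lipschitz constant at most
\[
C\ell^{1/2}\cdot\ell^{1/4}m_\ell^{-1/2}\le C\ell^{-3/4}.
\]

Let $\Pi$ be the orthogonal projection onto $\ker J$. Put $x_0=\Pi\theta$ if $\ell=\ell_0$, and $x_0=0$ otherwise. Since $\|x_0\|\le1$, $\|e\|\le\ell^{1/16}$ and $\ell_0$ is large, the map
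\[
x\longmapsto x_0-J^+(e+Q(x))
\]
is a contraction of the ball $\|x\|\le\ell^{1/8}$ into itself. Let $\delta^\ell$ be its fixed point. It solves~\eqref{eq.system} and satisfies~\eqref{eq.size}. It is measurable, being the limit of the iterates starting at $0$. The range of $J^+$ is orthogonal to $\ker J$, so at the first stage
\begin{equation}\label{eq.free}
\Pi\delta^{\ell_0}=\Pi\theta .
\end{equation}

\textbf{The constant term.} We now bound the probability that the last condition in~\eqref{eq.good} fails. The point is that $f^\ell$ is independent of the corrections made so far. Condition on $\theta,f^0,\dots,f^{\ell-1}$. Suppose that the construction has reached stage $\ell$ and that the inequalities in~\eqref{eq.op} with $|b|<\ell$ hold. Both events depend only on the conditioned variables.

The entries of $e$ are
\[
e_{abc}=\begin{cases}
\langle\tilde v_{(a,b)}-v_{(a,b)},f_c\rangle&\text{if }d_{abc}=1,\\
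\tau(\delta_a,f_b,f_c)&\text{if }d_{abc}=2,\\
0&\text{if }d_{abc}=3.
\end{cases}
\]
The part of~\eqref{eq.HS} with $|b|<\ell$ uses only the inequalities we have assumed. So the conditional second moments of the entries of the first kind total at most $C\ell_0^{-1/2}$.

For the second kind, the form $\tau(\delta_a,\cdot,\cdot)$ on $H_\ell$ has squared Hilbert--Schmidt norm $\|\delta_a\|^2/m_{|a|}$, by~\eqref{eq.schur}. Its trace is an invariant linear function of $\delta_a$, so it is zero. Hence $\E e_{abc}^2\le2\|\delta_a\|^2/m_{|a|}$, also when $b=c$. These terms total at most $C\sum_{i\ge\ell_0}i^{1/4}/m_i$.

It follows that $\E\|e\|^2\le1$, conditionally. The vector $e$ is a polynomial of degree at most two in the Gaussian vector $f^\ell$. By the moment comparison (G3) below, with exponent $48$, the conditional probability that $\|e\|>\ell^{1/16}$ is at most $C\ell^{-3}$.

\textbf{Conclusion.} Let $\Omega(\kappa,\ell_0)$ be the event that the first two conditions in~\eqref{eq.good} hold for all $\ell\ge\ell_0$. It depends only on $f$. Summing over $\ell\ge\ell_0$, the probability that $\Omega(\kappa,\ell_0)$ holds and the construction stops is at most $C\ell_0^{-2}$. By Fubini's theorem, the same bound holds for the probability that $f\in\Omega(\kappa,\ell_0)$ and the construction stops for almost every $\theta$.

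This bound is summable in $\ell_0$, and we apply the Borel--Cantelli lemma for each $\kappa\in\{1,\frac12,\frac13,\dots\}$. By Propositions~\ref{prop.gram} and~\ref{prop.op}, almost every $f$ lies in $\Omega(\kappa,\ell_0)$ for one such $\kappa$ and all large $\ell_0$. So for almost every $f$ and all large $\ell_0$, the construction never stops for a set of $\theta$ of positive measure.

Each such $\theta$ gives a partner $h=f+\delta$ that agrees with $f$ below band $\ell_0$. By~\eqref{eq.free}, the vectors $\Pi(h^{\ell_0}-f^{\ell_0})$ contain a set of positive measure in $\ker J$. This space has dimension at least $Rm_{\ell_0}-R^3(\ell_0+1)^2$, which gives the bound on the Hausdorff dimension. Finally, countably many $\Orth(n)$-orbits in $H_{\ell_0}^R$ have dimension at most $\binom n2$, so the partners fill uncountably many orbits. \qed

\subsection{Gaussian inequalities}

We use the following known results. Below, $\xi,\xi^{(1)},\dots,\xi^{(4)}$ are independent standard Gaussian vectors in $\R^D$, and $\|\cdot\|_{S_p}$ is the Schatten $p$-norm.
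\begin{enumerate}
\item[(G1)] \cite[Section~9.8]{Pisier} For $p\ge2$ and matrices $X_s$,
\[
\E\Bigl\|\sum_s\xi_sX_s\Bigr\|_{S_p}\le C_p\max\Bigl\{\Bigl\|\Bigl(\sum_sX_s^TX_s\Bigr)^{1/2}\Bigr\|_{S_p},\ \Bigl\|\Bigl(\sum_sX_sX_s^T\Bigr)^{1/2}\Bigr\|_{S_p}\Bigr\}.
\]
\item[(G2)] \cite[Theorem~2.4]{BLNvH} Let $X_{\mathbf s}$, for $\mathbf s=(s_1,\dots,s_4)$, be $d\times d$ matrices. For $I\subset\{1,2,3,4\}$, the \emph{flattening} $X_I$ is the matrix with entries $(X_{\mathbf s})_{\alpha\beta}$, rows indexed by $(\alpha,(s_t)_{t\in I})$ and columns indexed by $(\beta,(s_t)_{t\notin I})$. Then
\[
\E\Bigl\|\sum_{\mathbf s}\xi^{(1)}_{s_1}\cdots\xi^{(4)}_{s_4}X_{\mathbf s}\Bigr\|\le C\log^2(d+D)\max_I\|X_I\| .
\]
\item[(G3)] \cite[Section~3.2]{dlPG} If $Y$ is a polynomial of degree at most four in $\xi$ with values in a normed space, then $(\E\|Y\|^p)^{1/p}\le C_p\,\E\|Y\|$ for all $p\ge1$.
\end{enumerate}
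The bound in (G2) also holds with the Wick product ${:}\xi_{s_1}\cdots\xi_{s_4}{:}$ in place of $\xi^{(1)}_{s_1}\cdots\xi^{(4)}_{s_4}$. Indeed, $\eta=\frac12(\xi^{(1)}+\dots+\xi^{(4)})$ is standard Gaussian and
\[
{:}\eta_{s_1}\cdots\eta_{s_4}{:}=16\,\E[\xi^{(1)}_{s_1}\cdots\xi^{(4)}_{s_4}\mid\eta],
\]
so Jensen's inequality applies.

\subsection{Proof of Proposition~\ref{prop.gram}}

The mean of $v_\alpha$ is an invariant vector of $H_\ell$, so it is zero. Thus $v_\alpha$ is a Wick polynomial of degree two in the coordinates of $f$. Wick's formula gives
\[
\Gamma_\ell=\Gamma^{(0)}+\Gamma^{(2)}+\Gamma^{(4)},
\]
where the three terms have two, one and no contractions.

\textbf{The contracted terms.} For indices $a,c$, put $E_{ac}=\langle f_a,f_c\rangle/m_{|a|}-1_{a=c}$. This vanishes unless $|a|=|c|$. Let $E_i$ be the matrix $(E_{ac})_{|a|=|c|=i}$. For $\alpha=(a,b)$ and $\beta=(c,d)$, identity~\eqref{eq.schur} gives
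\begin{align*}
\Gamma^{(0)}_{\alpha\beta}&=1_{a=c}1_{b=d}+1_{a=d}1_{b=c},\\
\Gamma^{(2)}_{\alpha\beta}&=E_{ac}1_{b=d}+E_{bd}1_{a=c}+E_{ad}1_{b=c}+E_{bc}1_{a=d}.
\end{align*}
So $\Gamma^{(0)}+\Gamma^{(2)}$ is block diagonal, with one block for each pair of bands $i\le j$. If $i<j$, the block is $(I+E_i)\otimes I+I\otimes E_j$. If $i=j$, it is within $C\|E_j\|$ of a diagonal matrix with entries $1$ and $2$.

We have $\E\|E_j\|^2\le C/m_j$, which is summable, so $E_j\to0$ almost surely. Each $I+E_i$ is almost surely positive definite. Hence $\inf_i\lambda_{\min}(I+E_i)>0$ almost surely. In every block $j\ge\ell/2$, and it follows that
\[
\liminf_{\ell\to\infty}\lambda_{\min}(\Gamma^{(0)}+\Gamma^{(2)})>0\qquad\text{almost surely}.
\]
It remains to show that $\|\Gamma^{(4)}\|\to0$ almost surely.

\textbf{The term of degree four.} Write $m=m_\ell$. For $\alpha=(a,b)$, let $\Phi_\alpha$ be the map $\tau_\ell:H_{|a|}\otimes H_{|b|}\to H_\ell$. A Gaussian coordinate of $f$ is labeled by an index $a$ and a vector $u$ from a fixed orthonormal basis of $H_{|a|}$. Let $\alpha=(a,b)$ and $\beta=(c,d)$. In the notation of (G2), the entry $(X_{\mathbf s})_{\alpha\beta}$ for $\Gamma^{(4)}$ is zero unless $\mathbf s=((a,u_1),(b,u_2),(c,u_3),(d,u_4))$. In that case it equals
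\[
\langle\Phi_\alpha(u_1\otimes u_2),\Phi_\beta(u_3\otimes u_4)\rangle .
\]
By~\eqref{eq.coiso},
\begin{equation}\label{eq.two}
\|\Phi_\alpha^*\Phi_\beta\|_{S_2}^2=\frac1m,\qquad\sum_{\alpha\in\mathcal A_\ell}\Phi_\alpha\Phi_\alpha^*=\frac{|\mathcal A_\ell|}m\,I .
\end{equation}

Fix a flattening $X_I$. Call position $1$ or $2$ \emph{crossed} if it is assigned to the columns. Call position $3$ or $4$ crossed if it is assigned to the rows. The index at a crossed position is recorded both in the row label and in the column label. So $X_I$ is a direct sum of blocks, one for each value of the indices at the crossed positions. There are three cases.
\begin{itemize}
\item \emph{At least two positions are crossed.} At most two of $a,b,c,d$ vary within a block, so the block involves at most $C\ell^2$ pairs $(\alpha,\beta)$. By~\eqref{eq.two}, its squared Hilbert--Schmidt norm is at most $C\ell^2/m$.
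\item \emph{No position is crossed.} Apart from zero rows and columns, $X_I$ is the block matrix $(\Phi_\alpha^*\Phi_\beta)_{\alpha,\beta}$. By~\eqref{eq.two}, its norm is $|\mathcal A_\ell|/m\le C\ell^2/m$.
\item \emph{Exactly one position is crossed.} The four choices are treated in the same way, so take position $4$ and fix $d$. The block $Y$ has rows $(\alpha,u_1,u_2,u_4)$ and columns $(c,u_3)$. Sum over $\alpha,u_1,u_2$ using~\eqref{eq.two}, and then over $u_4$ using~\eqref{eq.schur}. This gives
\[
(Y^TY)_{(c,u),(c',u')}=\frac{|\mathcal A_\ell|}m\cdot\frac{\langle u,u'\rangle}{m_{|c|}} .
\]
Each row of this matrix has at most $R$ nonzero entries, so $\|Y\|^2\le C\ell^2/m$.
\end{itemize}
Since $m\ge c\ell^3$, every flattening has norm at most $C\ell^{-1/2}$. The size of $\Gamma_\ell$ and the number of Gaussian coordinates are polynomial in $\ell$. By (G2) and (G3), for $\ell\ge2$,
\[
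\E\|\Gamma^{(4)}\|^4\le C\ell^{-2}\log^8\ell .
\]
This is summable, so $\|\Gamma^{(4)}\|\to0$ almost surely. \qed

\subsection{Proof of Proposition~\ref{prop.op}}

Fix $1\le i\le\ell$ and an index $b$ with $|b|\le\ell$ and $(i,|b|,\ell)$ admissible. The operator $X=\tau_\ell(\cdot,f_b):H_i\to H_\ell$ is a Gaussian series $\sum_s\xi_sX_s$. By~\eqref{eq.schur} and~\eqref{eq.coiso}, we have $\sum_sX_s^TX_s=I/m_i$ and $\sum_sX_sX_s^T=I/m_\ell$. Since $m_i\le m_\ell$, inequality (G1) with $p=16n$ gives
\[
\E\|X\|\le Cm_i^{1/p-1/2}\le Ci^{1/16}m_i^{-1/2}.
\]
By~\eqref{eq.coiso}, $\|X\|$ is an $m_\ell^{-1/2}$-Lipschitz function of $f_b$. Gaussian concentration therefore gives
\[
\mathbb P\bigl(\|X\|>\E\|X\|+i^{1/16}m_i^{-1/2}\bigr)\le\exp\Bigl(-\frac{i^{1/8}m_\ell}{2m_i}\Bigr)\le\exp(-c\ell^{1/8}).
\]
For each $\ell$ there are at most $C\ell^2$ choices of $(i,b)$, and the Borel--Cantelli lemma completes the proof. \qed

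\begin{thebibliography}{99}

\bibitem{APS} E.~Abbe, J.~M. Pereira and A.~Singer, \emph{Estimation in the group action channel}, Proc. IEEE Int. Symp. Inform. Theory, 2018.

\bibitem{ABR} S.~Axler, P.~Bourdon and W.~Ramey, \emph{Harmonic Function Theory}, 2nd ed., Springer, 2001.

\bibitem{cryo} A.~Balanov, T.~Bendory, D.~Edidin, J.~Katz, S.~Kreymer and N.~Sharon, \emph{Provable method of moments for cryo-EM}, arXiv:2610.17892.

\bibitem{BBKNPW} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry and A.~S. Wein, \emph{Estimation under group actions: recovering orbits from invariants}, Appl. Comput. Harmon. Anal. 66 (2023).

\bibitem{BLNvH} A.~S. Bandeira, K.~Lucca, P.~Nizi\'c-Nikolac and R.~van Handel, \emph{Matrix chaos inequalities and chaos of combinatorial type}, arXiv:2412.18468.

\bibitem{BNR} A.~S. Bandeira, J.~Niles-Weed and P.~Rigollet, \emph{Optimal rates of estimation for multi-reference alignment}, Math. Stat. Learn. 2 (2020).

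\bibitem{holo} D.~A. Barmherzig, J.~Sun, P.-N. Li, T.~J. Lane and E.~J. Cand\`es, \emph{Holographic phase retrieval and reference design}, Inverse Problems 35 (2019).

\bibitem{BBMZS} T.~Bendory, N.~Boumal, C.~Ma, Z.~Zhao and A.~Singer, \emph{Bispectrum inversion with application to multireference alignment}, IEEE Trans. Signal Process. 66 (2018).

\bibitem{BEKK} T.~Bendory, D.~Edidin, J.~Katz and S.~Kreymer, \emph{Orbit recovery for spherical functions}, arXiv:2508.02674.

\bibitem{dlPG} V.~H. de la Pe\~na and E.~Gin\'e, \emph{Decoupling: From Dependence to Independence}, Springer, 1999.

\bibitem{DKSS} Z.~Dvir, S.~Kopparty, S.~Saraf and M.~Sudan, \emph{Extensions to the method of multiplicities, with applications to Kakeya sets and mergers}, SIAM J. Comput. 42 (2013).

\bibitem{ES} D.~Edidin and M.~Satriano, \emph{Orbit recovery for band-limited functions}, arXiv:2306.00155.

\bibitem{Fan} Z.~Fan, R.~R. Lederman, Y.~Sun, T.~Wang and S.~Xu, \emph{Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM}, Ann. Statist. 52 (2024).

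\bibitem{HP} U.~Haagerup and G.~Pisier, \emph{Bounded linear operators between $C^*$-algebras}, Duke Math. J. 71 (1993).

\bibitem{Kak} R.~Kakarala, \emph{The bispectrum as a source of phase-sensitive invariants for Fourier descriptors: a group-theoretic approach}, J. Math. Imaging Vision 44 (2012); arXiv:0902.0196.

\bibitem{LM} A.~Liu and A.~Moitra, \emph{Algorithms from invariants: smoothed analysis of orbit recovery over $SO(3)$}, arXiv:2106.02680.

\bibitem{PWBRS} A.~Perry, J.~Weed, A.~S. Bandeira, P.~Rigollet and A.~Singer, \emph{The sample complexity of multireference alignment}, SIAM J. Math. Data Sci. 1 (2019).

\bibitem{Pisier} G.~Pisier, \emph{Introduction to Operator Space Theory}, Cambridge University Press, 2003.

\bibitem{SB} T.~Shaska and L.~Beshaj, \emph{Decoy and disclosure radii of invariant shape descriptors}, arXiv:2610.08410.

\bibitem{Smach} F.~Smach, C.~Lema\^itre, J.-P. Gauthier, J.~Miteran and M.~Atri, \emph{Generalized Fourier descriptors with applications to objects recognition in SVM context}, J. Math. Imaging Vision 30 (2008).

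\bibitem{Weyl} H.~Weyl, \emph{The Classical Groups: Their Invariants and Representations}, Princeton University Press, 1939.

\end{thebibliography}

\end{document}
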